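# Rank Constrained Maximum Likelihood Can Lose a Logarithm in One Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rank constrained maximum likelihood estimator of an $m\times n$ matrix, $m\le n$, with rank at most $r$ and entries bounded by $\alpha$, from about $N$ uniformly sampled one bit observations. Ni and Gu bounded its mean squared error by $\mathcal O(rn\log n/N)$. We determine how far the logarithm can be reduced in two settings, both with $r\ge4$.

For a logistic or probit link $p$ with noise scale $\sigma$, the worst-case risk has exact order $\beta\log(\alpha/\sigma)\,rn/N$, where $1/\beta$ is the smallest Fisher information of one bit. This holds when $\alpha/\sigma$ exceeds a constant and $Np(-\alpha)\ge Crn\log n$. For a nearly uniform log-concave noise, chosen as a function of $N/(rn)$, and $\alpha$ slightly above one, the exact order is $(rn/N)\log(N/(rn))$ when $N\ge Crn\log^4n$. In both settings another estimator with the same constraints avoids the logarithm. Maximum likelihood therefore misses the minimax risk by an unbounded factor.

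## 1 Introduction

In one bit matrix completion, a low rank matrix must be estimated from the signs of some of its noisy entries. Davenport et al. [7] introduced the problem and analyzed maximum likelihood under a nuclear norm constraint. Cai and Zhou [3] used a max norm constraint, and Klopp et al. [10] used a nuclear norm penalty. Bhaskar and Javanmard [2] and Ni and Gu [14] constrained the rank itself. Ni and Gu obtained mean squared error $\mathcal O(rn\log n/N)$, which is within a logarithm of the minimax lower bound.

The logarithm looks like an artifact of the proof. Chen and Li [5] removed it for a closely related likelihood estimator, and Liu and Weng [12] removed it in several real-valued completion models. However, the constants in [5, 14] deteriorate as the likelihood loses curvature. For the logistic link they are at least of order $e^{2\alpha}$, while the inverse Fisher information is only of order $e^\alpha$. These results therefore leave open whether the estimator is within a universal constant of the minimax risk.

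We show that it is not. Our results are as follows.

- For every smooth log-concave link, the risk is at most $C\beta\log(2+\kappa)\,rn/N$. Here $\kappa$ is a shape parameter, equal to $\alpha$ for the standard logistic link.
- For logistic and probit links this bound is attained when $r\ge4$ and both the signal-to-noise ratio and the sample size are large enough. In the standard logistic model the factor multiplying $rn/N$ is then of order $e^\alpha\log\alpha$, while another estimator achieves $e^\alpha$.
- If the link may depend on the sample size, the entire logarithm can be necessary. For $r\ge4$, large $n$ and $N\ge rn^{1+\epsilon}$, we give a link satisfying the assumptions of [14], with $\alpha\le2$, for which the risk is at least $c\epsilon\,rn\log n/N$. Least squares achieves $Crn/N$ for the same link.

The loss comes from competition for the available rank. In a thin strip of rows where one label is rare, the likelihood can be raised substantially by memorizing those labels. We prove that a rank $r$ matrix cannot do this while also tracking a weak signal in the other rows. The global maximizer gives up accuracy on the signal.

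The closest earlier result is due to Chardon, Pathak and Zhivotovskiy [4]. They showed that in logistic regression with at least three parameters, the worst-case log-likelihood ratio exceeds the dimension by a logarithmic factor. The memorization step in our construction is a bounded version of that phenomenon. A large likelihood ratio does not by itself imply a large estimation error, and most of our lower bound proof is devoted to that implication. Our upper bound adapts the Hadamard power argument of Latała and Nayar [11].

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius, spectral and entrywise maximum norms. The matrix $\mathbf X_\Omega$ agrees with $\mathbf X$ on $\Omega$ and vanishes elsewhere. We put $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

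## 2 The Model and the Estimator

### 2.1 Probabilistic Models

Let $1\le r\le m\le n$. The unknown matrix $\mathbf X^*$ belongs to
$$\mathcal C=\{\mathbf X\in\mathbb R^{m\times n}:\|\mathbf X\|_\infty\le\alpha,\ \operatorname{rank}(\mathbf X)\le r\}.$$
Each index belongs to $\Omega$ independently with probability $\rho=N/(mn)$, where $0<N\le mn$. For $(i,j)\in\Omega$ we observe independent labels $Y_{ij}\in\{\pm1\}$ with $\mathbb P(Y_{ij}=1)=p(X^*_{ij})$. We consider three links.

1. *Logistic model:* $p(x)=1/(1+e^{-x/\sigma})$.
2. *Probit model:* $p(x)=\Phi(x/\sigma)$, where $\Phi$ is the standard normal distribution function.
3. *Smoothed uniform model:* $p$ is the distribution function of $U+\tau Z$, where $U$ is uniform on $[-1,1]$ and $Z$ is an independent standard logistic variable.

### 2.2 Constrained Maximum Likelihood Estimator

The negative log-likelihood is
$$f_\Omega(\mathbf X)=-\sum_{(i,j)\in\Omega}\Big\{\mathbb 1_{Y_{ij}=1}\log p(X_{ij})+\mathbb 1_{Y_{ij}=-1}\log(1-p(X_{ij}))\Big\}.$$
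As in [14], $\widehat{\mathbf X}$ is a global minimizer of $f_\Omega$ over $\mathcal C$. Our results hold however ties are broken. The error and the worst-case risk of an estimator $\widetilde{\mathbf X}$ are
$$\operatorname{err}(\widetilde{\mathbf X})=\frac{\|\widetilde{\mathbf X}-\mathbf X^*\|_F^2}{mn},\qquad \mathcal R(\widetilde{\mathbf X})=\sup_{\mathbf X^*\in\mathcal C}\mathbb E\operatorname{err}(\widetilde{\mathbf X}).$$

## 3 Main Theory

**Assumption 3.1.** The link $p:[-\alpha,\alpha]\to(0,1)$ is twice continuously differentiable, $p'>0$, and both $\log p$ and $\log(1-p)$ are concave.

Put $\theta=\log(p/(1-p))$. With extrema taken over $[-\alpha,\alpha]$, define
$$L=\max\theta',\qquad \ell=\min\theta',\qquad \mu=\max|\theta''|,$$
$$\beta=\max\frac{p(1-p)}{p'^2},\qquad \kappa=\alpha\Big(L+\frac\mu\ell\Big).$$
The quantities $L$ and $\beta$ are the steepness and flatness constants of [7].

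**Theorem 3.2 (Upper bound).** Under Assumption 3.1,
$$\mathcal R(\widehat{\mathbf X})\le C\beta\log(2+\kappa)\,\frac{rn}{N}.$$

The next theorem shows that the remaining logarithm is necessary for the two standard links.

**Theorem 3.3 (Logistic and probit models).** There are universal constants $a_0,C_0$ with the following property. In the logistic or probit model, suppose that
$$r\ge4,\qquad a:=\alpha/\sigma\ge a_0,\qquad Np(-\alpha)\ge C_0\,rn\log n.$$
Then
$$\mathcal R(\widehat{\mathbf X})\asymp\beta\log(a)\,\frac{rn}{N},$$
whereas some estimator $\widetilde{\mathbf X}$ with values in $\mathcal C$ satisfies $\mathcal R(\widetilde{\mathbf X})\le C\beta rn/N$. Here $\beta\asymp\sigma^2e^a$ in the logistic model and $\beta\asymp\sigma^2e^{a^2/2}/a$ in the probit model.

For the third link, the loss can be as large as $\log n$.

**Theorem 3.4 (Smoothed uniform model).** There is a universal constant $C_0$ with the following property. Let $r\ge4$ and $N\ge C_0\,rn\log^4n$, and put $\eta=\sqrt{rn/N}$. In the smoothed uniform model with $\tau=\eta^{3/2}$ and $\alpha=1+\eta$,
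$$\mathcal R(\widehat{\mathbf X})\asymp\frac{rn}{N}\log\frac{N}{rn},$$
whereas least squares over $\mathcal C$ has risk at most $Crn/N$.

**Remark 3.5.** Theorem 3.3 of [14] states that $\operatorname{err}(\widehat{\mathbf X})\le C\max(1,\alpha^2)\,rn\log n/N$ with high probability. The constant is called universal there, but the proof gives the factor $\alpha^2+L^2/\gamma_\alpha^2$, where $\gamma_\alpha$ is the least curvature of $-\log p$ and $-\log(1-p)$. For the standard logistic link, Theorem 3.2 improves the resulting $e^{2\alpha}\log n$ to $e^\alpha\log(2+\alpha)$. The link in Theorem 3.4 has $\gamma_\alpha>0$, so it satisfies the assumptions of [14]. When $N\ge rn^{1+\epsilon}$ for fixed $\epsilon>0$, it attains the order of their stated bound, logarithm included.

**Remark 3.6.** In both lower bounds, the error has at least the stated order with probability at least $1/2$, at a matrix of rank exactly $r$. The loss is thus caused neither by rare events nor by an overestimated rank. Any algorithm that returns a global optimum incurs it.

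## 4 Proof of the Main Theory

We use Bernstein's inequality and two other known results.

The first is Jackson's theorem [8]. A $\mu$-Lipschitz function on $[-\alpha,\alpha]$ is uniformly within $C\alpha\mu/k$ of a polynomial of degree less than $k$, for every integer $k\ge1$.

The second follows from [1, Corollary 3.12] by dilation and symmetrization. If $n\ge2$ and $\boldsymbol\Xi\in\mathbb R^{m\times n}$ has independent centered entries with variances at most $V$ and absolute values at most $b$, then
$$\mathbb E\|\boldsymbol\Xi\|_2^2\le C(nV+b^2\log n).\tag{4.1}$$

Throughout, $G(\mathbf X)=f_\Omega(\mathbf X^*)-f_\Omega(\mathbf X)$ is the log-likelihood ratio, so $\widehat{\mathbf X}$ maximizes $G$ over $\mathcal C$.

### 4.1 The Upper Bound

The first lemma turns pointwise bounds for a polynomial family into uniform ones. It is a quantile version of the argument in [11]. What matters is that its cost is logarithmic in $1/\delta$.

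**Lemma 4.1.** Let $Z$ take finitely many values, and suppose that $w\mapsto g_w(z)$ is a polynomial on $\mathbb R^s$ of degree at most $k$ for each $z$, where $s,k\ge1$. Let $0<\delta\le1$ and $R\ge Cs\log(2k/\delta)$. Suppose that for every $w$ in a set $W$ there are numbers $a_w<b_w$ with
$$\mathbb P\big(g_w(Z)\notin[a_w,b_w]\big)\le8e^{-R}.$$
Then, with probability at least $1-e^{-R/2}$, the value $g_w(Z)$ is within $\delta(b_w-a_w)$ of $[a_w,b_w]$ for all $w\in W$.

*Proof.* Put $\bar g_w=(2g_w-a_w-b_w)/(b_w-a_w)$. Call $z$ bad if $|\bar g_w(z)|>1+2\delta$ for some $w\in W$, and fix such a $w=w(z)$.

Take $M=\lceil e^R/16\rceil$ independent copies $Z_i$ of $Z$. Call $i$ isolated if $Z_i$ is bad and $|\bar g_{w(Z_i)}(Z_{i'})|\le1$ for all $i'\ne i$. By a union bound, each index is isolated with probability at least $\mathbb P(Z\text{ is bad})/2$.

Let $J=\lceil R/\delta\rceil$. The function $\bar g_w^J$ is a linear combination of $1,g_w,\dots,g_w^J$. Expanding these powers in monomials of $w$ shows that all vectors $(\bar g_w(Z_i)^J)_{i\le M}$ lie in one subspace $E\subseteq\mathbb R^M$ of dimension at most
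$$D=(J+1)\binom{s+kJ}{s}\le\binom{s+kJ}{s}^2.$$
Since $(1+2\delta)^{2J}\ge M$, for each isolated $i$ the space $E$ contains a unit vector whose $i$th coordinate has square at least $1/2$. The $i$th diagonal entry of the orthogonal projection onto $E$ is then at least $1/2$. Taking the trace, at most $2D$ indices are isolated. Hence
$$\mathbb P(Z\text{ is bad})\le4D/M\le64De^{-R}.$$
Finally, $\log D\le2s\log(e+2ekR/(\delta s))\le R/4$ and $64\le e^{R/4}$ by the condition on $R$. $\square$

Our first application passes from the observed entries to the whole matrix. It replaces the restricted strong convexity bound of [13] used in [14].

**Lemma 4.2.** Every estimator $\widetilde{\mathbf X}$ with values in $\mathcal C$ satisfies
$$N\,\mathbb E\operatorname{err}(\widetilde{\mathbf X})\le2\,\mathbb E\|(\widetilde{\mathbf X}-\mathbf X^*)_\Omega\|_F^2+C\alpha^2rn.$$

*Proof.* Let $\boldsymbol\Delta=\mathbf U\mathbf V^\top$, where the factors have $2r$ columns and $\|\boldsymbol\Delta\|_\infty\le2\alpha$. Then $\|\boldsymbol\Delta_\Omega\|_F^2$ is a polynomial of degree at most four in at most $4rn$ variables. By Bernstein's inequality, it is within $\rho\|\boldsymbol\Delta\|_F^2/6+C\alpha^2R$ of its mean, except with probability $2e^{-R}$.

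Apply Lemma 4.1 with $\delta=1$. For $R\ge Crn$, with probability at least $1-e^{-R/2}$, all such matrices satisfy
$$\rho\|\boldsymbol\Delta\|_F^2\le2\|\boldsymbol\Delta_\Omega\|_F^2+C\alpha^2R.$$
Integrating this tail bound proves the lemma. $\square$

Next, define $H^2(\mathbf X)=\sum_{(i,j)\in\Omega}h_{ij}^2$, where
$$h_{ij}^2=\Big(\sqrt{p(X_{ij})}-\sqrt{p(X^*_{ij})}\Big)^2+\Big(\sqrt{1-p(X_{ij})}-\sqrt{1-p(X^*_{ij})}\Big)^2.$$

**Lemma 4.3.** Under Assumption 3.1, $\mathbb E H^2(\widehat{\mathbf X})\le Crn\log(2+\kappa)$.

*Proof.* Condition on $\Omega$ and put $B=2+2\alpha L$.

*Pointwise bounds.* Fix $\mathbf X\in\mathcal C$. Let $u$ be the contribution of one entry to $G(\mathbf X)$, and let $h$ be the corresponding $h_{ij}$. Then
$$|u|\le2\alpha L,\qquad \mathbb Ee^{u/2}=1-h^2/2,\qquad \mathbb E(e^{u/2}-1)^2=h^2.$$
On this range of $u$ we have
$$|u|\le B|e^{u/2}-1|,\qquad -u\le(u-2)(e^{u/2}-1).$$
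Thus $\mathbb Eu^2\le B^2h^2$ and $-\mathbb Eu\le(1+B)h^2$. Bernstein's inequality for the lower tail and Markov's inequality for $e^{G/2}$ give
$$-CB(H^2+R)\le G\le2R-H^2\tag{4.2}$$
except with probability $2e^{-R}$.

For a function $\phi$, define
$$S_\phi(\mathbf X)=\sum_{(i,j)\in\Omega}\big(\mathbb 1_{Y_{ij}=1}-p(X^*_{ij})\big)\big(\phi(X_{ij})-\phi(X^*_{ij})\big),$$
so that $G=S_\theta+\mathbb EG$. Suppose $|\phi'|\le t\ell/B$. Then each term of $S_\phi$ is at most $t/B$ times the corresponding term of $S_\theta$ in absolute value. So the terms are bounded by $t$, and their variances sum to at most $t^2H^2$. Therefore
$$|S_\phi|\le Ct(H^2+R)\tag{4.3}$$
except with probability $2e^{-R}$.

*Uniform bounds.* Let $\varepsilon>0$ be a small universal constant. Apply Jackson's theorem to $\theta'$ and integrate. This gives an integer $k\le C(2+\kappa)^2/\varepsilon$ and polynomials $\theta_j$ of degree at most $2^jk$ with
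$$|\theta'-\theta_j'|\le\varepsilon2^{-j}\ell/B,\qquad j\ge0.$$
Write $\mathbf X=\mathbf U\mathbf V^\top$ using at most $2rn$ variables, and take $R\ge C'rn\log(2+\kappa)$ with $C'$ large in terms of $\varepsilon$.

For each $j\ge1$, apply (4.3) and Lemma 4.1 to $S_{\theta_j-\theta_{j-1}}$, with $\delta=1$ and with $(j+1)R$ in place of $R$. Summing over $j$, we obtain for all $\mathbf X\in\mathcal C$
$$|S_{\theta-\theta_0}|\le C\varepsilon\sum_{j\ge1}2^{-j}\big(H^2+(j+1)R\big)\le\frac{H^2+R}4.\tag{4.4}$$

For fixed $\mathbf X$, (4.2) and (4.3) show that $S_{\theta_0}+\mathbb EG$ lies in
$$\big[-CB(H^2+R),\ 3R-\tfrac34H^2\big]$$
except with probability $4e^{-R}$. Apply Lemma 4.1 to $S_{\theta_0}$ with $\delta=c/B$. It gives $S_{\theta_0}+\mathbb EG\le4R-H^2/2$ for all $\mathbf X\in\mathcal C$.

The failure probabilities of these applications sum to at most $2e^{-R/2}$. Outside that event, (4.4) yields $G\le5R-H^2/4$ on $\mathcal C$. Since $G(\widehat{\mathbf X})\ge0$, we have $H^2(\widehat{\mathbf X})\le20R$. Integrating the tail completes the proof. $\square$

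*Proof of Theorem 3.2.* The function $\psi=\arcsin\sqrt p$ takes values in $(0,\pi/2)$ and satisfies $\psi'\ge1/(2\sqrt\beta)$. Hence $\alpha^2\le3\beta$, and
$$h_{ij}=2\Big|\sin\frac{\psi(X_{ij})-\psi(X^*_{ij})}2\Big|\ge\frac{|X_{ij}-X^*_{ij}|}{\pi\sqrt\beta}.$$
The theorem follows from Lemmas 4.2 and 4.3. $\square$

### 4.2 The Lower Bound

We first limit how much a vector in $\mathbb R^{s+1}$ can memorize while also encoding $s$ symbols. Let $w_1,\dots,w_s$ and $t_1,\dots,t_M$ be affine functions on $\mathbb R^{s+1}$. Fix $K-1$ distinct thresholds, and let $Q(x)\in[K]$ be one plus the number of thresholds strictly below $x$. The *type* of a point $z$ is the pair $(g,T)$ given by
$$g=\big(Q(w_l(z))\big)_{l\le s},\qquad T=\{i:t_i(z)>0\}.$$
The following weighted count is in the spirit of the bounds on shallow cells of Clarkson and Shor [6].

**Lemma 4.4.** The sum of $2^{-|T|}$ over all distinct types is at most $5(2K)^se^{M/K}$.

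*Proof.* Choose a point of each type. Raising all thresholds slightly, including the zero thresholds of the $t_i$, preserves these types and moves the boundaries off the chosen points. We may then perturb the affine functions to be generic.

The boundaries form $s$ families of $K-1$ parallel hyperplanes, together with $M$ hyperplanes from the $t_i$. A set $J$ of them has a common point only if $|J|\le s+1$ and $J$ contains at most one member of each family. Call such sets admissible. Their normals are linearly independent. It suffices to bound the sum over the open cells of this arrangement.

Fix a generic point $z_0$. To each cell assign the set $J$ of hyperplanes through the point of its closure nearest to $z_0$. That point is the projection $z_J$ of $z_0$ onto $\bigcap J$. The vector $z_0-z_J$ is a combination of the normals of $J$ with nonzero coefficients. By the optimality conditions, their signs determine the side of each hyperplane in $J$ on which the cell lies. For any other hyperplane, the cell lies on the side of $z_J$. The assignment is therefore injective.

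Counting by the number $i$ of hyperplanes from $t_1,\dots,t_M$, the number of admissible sets of size at most $s$ is at most
$$\sum_{i=0}^s\binom Mi2^sK^{s-i}\le(2K)^se^{M/K}.$$

An admissible set of size $s+1$ contains a hyperplane from some $t_i$. Removing it leaves an admissible set of size $s$, which defines a line. Consider the functions $t_i$ that increase along this line. Their crossings are distinct, and at the $j$th crossing at least $j-1$ of them are positive. The same holds for the decreasing functions in reverse order. So the cells charged to one line have total weight at most $2\sum_{j\ge1}2^{1-j}=4$. Adding the two contributions proves the lemma. $\square$

Both lower bounds follow from the next proposition. Condition (a) says that a rare label can be fitted by a narrow parabola at little cost. Condition (b) provides an interval on which to place the signal.

**Proposition 4.5.** For each $A\ge1$ there are constants $c_A,C_A>0$ with the following property. Suppose that Assumption 3.1 holds, $r\ge4$, and:

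(a) There are $-\alpha\le x_0<x_1\le\alpha$ such that, with $q=p(x_0)$ and $\Lambda=\log(1/q)$,
$$p(x_1)\ge q^{1-1/A},\qquad -\int_{-1}^1\log\big(1-p(x_1-(x_1+\alpha)t^2)\big)\,dt\le Aq.$$

(b) There are $v,I>0$ and an interval $\mathcal J\subseteq[-\alpha,\alpha]$, of length at least $\sqrt{rn\Lambda/(NI)}$, on which $p(1-p)\ge v$ and $p'^2\le Iv$.

(c) $\Lambda\ge C_A$, $\ Nq\ge C_Arn\log n$, $\ Nv\ge n\log n$, and $\alpha\max(L,\sqrt I)\le n$.

Then some $\mathbf X^*\in\mathcal C$ satisfies
$$\mathbb P\Big(\operatorname{err}(\widehat{\mathbf X})\ge c_A\frac{rn\Lambda}{NI}\Big)\ge\frac12.$$
If $x_0\ne0$, it can be taken to have rank exactly $r$.

*Proof.* We choose an integer $K\ge11$ large in terms of $A$, and then $C_A$ large in terms of $A$ and $K$. Since $N\le mn$, condition (c) gives $m\ge C_Ar\log n$. Thus both $n$ and $\Lambda$ are large.

**The random truth.** Put
$$k=\lfloor(r-1)/3\rfloor\in[r/6,r/3],\qquad m_1=\lceil1/(\rho q)\rceil,\qquad m_0=km_1.$$
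Then $1\le m_1\rho q\le2$ and $m_0\le m/(C_A\log n)$. The first $m_0$ rows form the *strip*, which we divide into $k$ bands of $m_1$ rows. The remaining rows form the *body*, which we divide into $s=r-1$ groups of at least $m/(2r)$ rows each.

Choose equally spaced levels $\lambda_1<\dots<\lambda_K$ in $\mathcal J$ with spacing
$$\omega=K^{-2}\sqrt{rn\Lambda/(NI)}.$$
Draw $g^*\in[K]^{s\times n}$ uniformly. Let $\mathbf X^*$ equal $x_0$ on the strip and $\lambda_{g^*_{lj}}$ in column $j$ of group $l$. It has at most $r$ distinct rows, so it belongs to $\mathcal C$. Write $G=G_{\rm strip}+G_{\rm body}$.

**Step 1: a competitor with large likelihood.** Call a column of a band *single* if it contains exactly one observed $+1$. If that label is in row $i_0$, define the entries of $\mathbf X^\circ$ in this column of the band by
$$x_1-(x_1+\alpha)\big((i-i_0)/m_1\big)^2.$$
Set $\mathbf X^\circ=x_0$ on the rest of the strip and $\mathbf X^\circ=\lambda_1$ on the body. Within a band every column is a quadratic in $i$. Hence $\mathbf X^\circ$ has rank at most $3k+1\le r$ and belongs to $\mathcal C$.

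The $kn$ columns of the bands are single independently, each with probability $m_1\rho q(1-\rho q)^{m_1-1}\ge1/4$. So at least $kn/5$ are single, except with probability $e^{-ckn}$. The positive label in each contributes at least $\log(p(x_1)/q)\ge\Lambda/A$ to $G(\mathbf X^\circ)$.

Given the positions of the observed positive labels, any other strip entry is observed with probability at most $\rho$. The integrand in (a) is monotone in $|t|$. Thus the negative labels in a single column cost at most $\rho m_1Aq\le2A$ in expectation. Their total cost is at most $7Arn$ with probability at least $0.9$.

On the body, the $\chi^2$ divergence of the true label law from its law at $\lambda_1$ is at most $I(K\omega)^2$, by (b). Therefore
$$\mathbb E\exp(-G_{\rm body}(\mathbf X^\circ))\le\exp(NIK^2\omega^2)=\exp(rn\Lambda/K^2).$$
Combining these facts with Markov's inequality, with probability at least $0.85$,
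$$G(\mathbf X^\circ)\ge rn\Big(\frac\Lambda{30A}-7A-\frac\Lambda{K^2}-1\Big)\ge\frac{rn\Lambda}{40A}.\tag{4.5}$$

**Step 2: an accurate estimate memorizes few labels.** Consider the event
$$\mathcal E=\big\{\operatorname{err}(\widehat{\mathbf X})\le\omega^2/(32\log K)\big\}.$$
Form $\mathbf M\in\mathbb R^{(m_0+s)\times n}$ from $\widehat{\mathbf X}$ by keeping the strip and averaging the rows within each group. On $\mathcal E$, the squared errors of the group averages sum to at most $rn\omega^2/(16\log K)$. So at most $rn/\log K$ of them differ from their true level by more than $\omega/4$.

Write $\mathbf M=\mathbf U\mathbf V$, where $\mathbf U$ has $r$ orthonormal columns. Round the entries of $\mathbf U$ to multiples of $n^{-4}$. The result $\mathbf U'$ belongs to a fixed set $\mathcal N$ with
$$|\mathcal N|\le(3n^4)^{(m_0+s)r}\le e^{rn}.$$
The columns of $\mathbf V$ have norm at most $\alpha\sqrt n$, and (c) gives $\omega\ge K^{-2}\alpha n^{-3/2}$. Hence $\mathbf M'=\mathbf U'\mathbf V$ satisfies
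$$\|\mathbf M'-\mathbf M\|_\infty\le\alpha n^{-3}<\min\{\omega/4,\ (\log2)/L\}.$$

Let $Q$ return the index of the nearest level, with ties broken downward. Let $\widehat g\in[K]^{s\times n}$ result from applying $Q$ to the last $s$ rows of $\mathbf M'$. On $\mathcal E$, its Hamming distance from $g^*$ satisfies
$$d(\widehat g,g^*)\le rn/\log K.\tag{4.6}$$

By (a), and since $\Lambda$ is large, there is $\bar x\in(x_0,x_1)$ with $p(\bar x)=8K\Lambda q$. Let $\widehat T$ be the set of strip entries at which $\mathbf M'$ exceeds $\bar x$. Since $\log p$ is increasing and $L$-Lipschitz, on the strip we have
$$p(\widehat X_{ij})\ge4K\Lambda q\ \text{ on }\widehat T,\qquad p(\widehat X_{ij})\le16K\Lambda q\ \text{ off }\widehat T.\tag{4.7}$$

Let $P_+$ and $P_-$ be the sets of observed positive and negative entries in the strip. Using extra randomness, form $P'\subseteq P_-$ by keeping each element independently with probability $(K-1)q/(1-q)\le Kq$. Put $S=P_+\cup P'$. Three facts follow.

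- Each strip entry belongs to $S$ independently with probability $\rho Kq$.
- Given $S$, its elements belong to $P_+$ independently with probability $1/K$.
- The pair $(P_+,P')$ is independent of $g^*$.

For $\mathbf U'\in\mathcal N$ and a column $j$, apply Lemma 4.4 on $\mathbb R^r$. Take the functions $w_l$ to be the last $s$ coordinates of $\mathbf U'z$, and take $t_i(z)=(\mathbf U'z)_i-\bar x$ for $(i,j)\in S$. Call the resulting set of types $\mathcal T_j(\mathbf U')$, identifying $i$ with $(i,j)$. It is determined by $\mathbf U'$ and $S$. With $g_j^*$ denoting the $j$th column of $g^*$, define
$$\Psi=\sum_{\mathbf U'\in\mathcal N}\ \prod_{j=1}^n\ \sum_{(g,T)\in\mathcal T_j(\mathbf U')}K^{-d(g,g_j^*)}\,(K/4)^{|T\cap P_+|}\,4^{-|T\cap P'|}.$$
Given $S$, the factors for different columns are independent, and each innermost term has expectation at most $(2/K)^s2^{-|T|}$. Lemma 4.4 gives
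$$\mathbb E[\Psi\mid S]\le e^{rn}(5\cdot4^s)^ne^{|S|/K}.$$
Also $\mathbb Ee^{|S|/K}\le\exp(2m_0n\rho q)\le e^{4kn}$, so $\mathbb E\Psi\le e^{4rn}$. Thus $\Psi\le e^{5rn}$, except with probability $e^{-rn}$.

The columns of $\mathbf V$ show that $(\widehat g,\widehat T\cap S)$ contributes one term to the expansion of $\Psi$. By (4.6), on $\mathcal E$ we then have
$$|\widehat T\cap P_+|\log(K/4)\le6rn+|\widehat T\cap P'|\log4.$$

The set $\widehat T$ does not depend on the extra randomness. Given the data, $e^{|\widehat T\cap P'|}$ therefore has expectation at most $\exp(2Kq|\widehat T\cap P_-|)$. Hence $|\widehat T\cap P'|\le2Kq|\widehat T\cap P_-|+rn$, except with probability $e^{-rn}$. Outside an event of probability $2e^{-rn}$, we conclude that $\mathcal E$ implies
$$|\widehat T\cap P_+|\le\frac{8rn}{\log(K/4)}+3Kq|\widehat T\cap P_-|.\tag{4.8}$$

**Step 3: an accurate estimate has small likelihood.** By (4.7),
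$$G_{\rm strip}(\widehat{\mathbf X})\le\Lambda|\widehat T\cap P_+|+|P_+|\log(16K\Lambda)+2q|P_-|-4K\Lambda q|\widehat T\cap P_-|.$$
The quantity $|P_+|+q|P_-|$ has mean at most $2rn$, so it is at most $20rn$ with probability at least $0.9$. When we substitute (4.8), the coefficient of $|\widehat T\cap P_-|$ remains negative. Hence
$$G_{\rm strip}(\widehat{\mathbf X})\le\frac{8rn\Lambda}{\log(K/4)}+Crn\log(K\Lambda).$$

For the body, put $\boldsymbol\Xi=\nabla G_{\rm body}(\mathbf X^*)$. Given $g^*$, its entries are independent and centered, with variances at most $\rho I$ and absolute values at most $\sqrt{I/v}$. By (4.1) and (c), $\|\boldsymbol\Xi\|_2\le C\sqrt{\rho nI}$ with probability at least $0.9$. On $\mathcal E$, concavity then gives
$$G_{\rm body}(\widehat{\mathbf X})\le\sqrt{2r}\,\|\boldsymbol\Xi\|_2\|\widehat{\mathbf X}-\mathbf X^*\|_F\le C\omega\sqrt{rnNI}\le Crn\sqrt\Lambda.$$

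Thus, outside an event of probability at most $0.25$, the event $\mathcal E$ implies
$$G(\widehat{\mathbf X})\le Crn\Big(\frac\Lambda{\log(K/4)}+\log(K\Lambda)+\sqrt\Lambda\Big)<\frac{rn\Lambda}{40A},$$
by the choice of $K$ and $C_A$. Since $\widehat{\mathbf X}$ maximizes $G$, this is incompatible with (4.5). Therefore $\mathbb P(\mathcal E)\le0.4$.

Finally, suppose $x_0\ne0$. Each of the $s$ random rows lies in the span of the strip row and the preceding random rows with probability at most $K^{r-n}$. So $\mathbf X^*$ has rank exactly $r$ with probability at least $0.9$. Conditioning on this event leaves $\mathbb P(\mathcal E)<1/2$. In either case, fixing a suitable value of $g^*$ proves the proposition with $c_A=1/(32K^4\log K)$. $\square$

### 4.3 The Three Models

*Proof of Theorem 3.3.* By scaling, take $\sigma=1$ and $\alpha=a$. In the logistic model $\theta(x)=x$. In the probit model, the standard bounds on Mills' ratio give $\theta'(x)\asymp1+|x|$ and $|\theta''|\le1$. In both models,
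$$1\le L\le Ca,\qquad \kappa\le Ca^2,\qquad \beta\asymp\frac1{L^2p(-a)},$$
and $p(-x)\le e^{-x}$ for $x\ge0$. These facts give the stated orders of $\beta$. Theorem 3.2 gives the upper bound on $\mathcal R(\widehat{\mathbf X})$.

For the lower bound, we apply Proposition 4.5 with $A=4$. Take $x_1=0$, and choose $x_0\in(-a,0)$ with $p(x_0)=q=a^{-1/2}$. Then $p(x_1)=1/2\ge q^{3/4}$, and the integral in (a) is at most
$$2\int_{\mathbb R}e^{-at^2}\,dt\le4q.$$
Take $\mathcal J=[-a,-a+1/L]$. On this interval $p(-a)\le p\le e\,p(-a)$ and $p'\le Lp$. So we may use
$$v=p(-a)/2,\qquad I=2e^2L^2p(-a)\asymp1/\beta.$$
The sample size condition and $N\le n^2$ imply $a\le\log n$. Since also $q\ge p(-a)$ and $I\le L^2$, the length requirement in (b) and all of (c) hold for large $a_0$ and $C_0$. As $\Lambda=\frac12\log a$, the lower bound follows.

For comparison, let $\widetilde{\mathbf X}$ minimize $\sum_{(i,j)\in\Omega}\varphi(X_{ij},Y_{ij})$ over $\mathcal C$, where
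$$\partial_x\varphi(x,y)=-y\,e^{-y\theta(x)/2}.$$
In the logistic model this is the exponential loss of boosting [9], and we analyze it by the argument of [14]. Its curvature satisfies
$$\partial_x^2\varphi\ge\tfrac12\theta'\sqrt{p(1-p)}\ge\frac1{2\sqrt\beta}.$$
The gradient $\boldsymbol\Xi$ of the total loss at $\mathbf X^*$ has independent centered entries with variance $\rho$, bounded by $p(-a)^{-1/2}$. By (4.1), $\mathbb E\|\boldsymbol\Xi\|_2^2\le C\rho n$. With $\boldsymbol\Delta=\widetilde{\mathbf X}-\mathbf X^*$, optimality gives
$$\|\boldsymbol\Delta_\Omega\|_F^2\le4\sqrt{2r\beta}\,\|\boldsymbol\Xi\|_2\|\boldsymbol\Delta\|_F.$$
By the Cauchy–Schwarz inequality and Lemma 4.2, $x=N\,\mathbb E\operatorname{err}(\widetilde{\mathbf X})$ satisfies $x\le C\sqrt{\beta rnx}+C\beta rn$. Hence $x\le C\beta rn$. $\square$

*Proof of Theorem 3.4.* Taking $C_0$ large makes $\eta$ small and $n$ large. The noise density is
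$$p'(x)=\frac{\sinh(1/\tau)}{2\big(\cosh(x/\tau)+\cosh(1/\tau)\big)}.$$
It is strictly log-concave, so $\log p$ and $\log(1-p)$ have strictly negative second derivatives. In particular, Assumption 3.1 holds.

Convolution with the scaled logistic density gives $|p''|\le p'/\tau$, and integration gives $p'\le\min(p,1-p)/\tau$. Thus $L\le2/\tau$ and $\mu\le C/\tau^2$. Log-concavity and symmetry give $\ell\ge2p'(0)\ge1/2$. Hence $\kappa\le C/\tau^2$.

Moreover, $p'\le1/2$, and $p$ is uniformly within $\tau\,\mathbb E|Z|/2\le\tau$ of the distribution function of $U$. Consequently
$$|2p(x)-1-x|\le3\eta\qquad\text{for }|x|\le\alpha.\tag{4.9}$$
Since $|p(X_{ij})-p(X^*_{ij})|\le h_{ij}$, this gives $|X_{ij}-X^*_{ij}|\le2h_{ij}+6\eta$. Lemmas 4.2 and 4.3, together with $N\eta^2=rn$, prove the upper bound on $\mathcal R(\widehat{\mathbf X})$.

For the lower bound, we apply Proposition 4.5 with
$$A=24,\qquad x_0=-1,\qquad x_1=-1+\eta^{4/3}.$$
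As $\tau\to0$ we have $p(-1)/\tau\to(\log2)/2$, so $\tau/4\le q\le\tau$. Also
$$p(x_1)\ge\tau^{8/9}/2-\tau\ge q^{23/24}.$$
Along the parabola in (a), the value of $p$ is at most $\tau+\frac12\eta^{4/3}\mathbb 1_{|t|\le\eta^{1/6}}$. The integral in (a) is therefore at most $6\tau\le24q$.

Condition (b) holds with $\mathcal J=[-1/2,1/2]$, $v=3/16$ and $I=4/3$. For (c), note that
$$Nq\ge\tfrac14rn\,\eta^{-1/2}\ge\tfrac14C_0^{1/4}rn\log n,\qquad \alpha L\le4/\tau\le4n^{3/4}\le n.$$
The other requirements are immediate. Since $\Lambda\asymp\log(N/(rn))$, the lower bound follows.

Finally, let $\widetilde{\mathbf X}$ minimize $\|(\mathbf Y-\mathbf X)_\Omega\|_F^2$ over $\mathcal C$. Put $\boldsymbol\Delta=\widetilde{\mathbf X}-\mathbf X^*$ and $\boldsymbol\Xi=(\mathbf Y-\mathbb E\mathbf Y)_\Omega$. Optimality gives $\|\boldsymbol\Delta_\Omega\|_F^2\le2\langle(\mathbf Y-\mathbf X^*)_\Omega,\boldsymbol\Delta\rangle$. With (4.9), this yields
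$$\|\boldsymbol\Delta_\Omega\|_F^2\le4\sqrt{2r}\,\|\boldsymbol\Xi\|_2\|\boldsymbol\Delta\|_F+36\eta^2|\Omega|.$$
As in the previous proof, (4.1) and Lemma 4.2 give $\mathcal R(\widetilde{\mathbf X})\le Crn/N$. $\square$

## 5 Conclusions

For a fixed link and a fixed entry bound, the logarithm in the error bound of Ni and Gu is unnecessary. Uniformly over these choices, a logarithmic loss belongs to the estimator itself. Under the conditions of Theorems 3.3 and 3.4, the factor is of exact order $\log(\alpha/\sigma)$ for the logistic and probit links and $\log(N/(rn))$ for a smoothed uniform link. Changing the loss function while keeping both constraints removes it.

Our lower bounds do not cover ranks one to three, or sample sizes below the stated thresholds. The comparison estimators serve only to bound the minimax risk, and we make no claim about computing them.
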